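# The Exact Asymptotic Frontier between Cancellation-Free Regret and Violation in Regular Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained contextual bandits, regret can be kept polylogarithmic by accepting constraint violation of order $\sqrt T$. We determine exactly how much of one must be paid for the other when neither may cancel across rounds.

We assume bounded outcomes, a known horizon, a regression oracle with confidence widths, and a *regular* instance. Regular instances include finite non-degenerate programs with a binding constraint and nonsingular cost noise, as well as continuous-context problems under margin and growth conditions. For losses up to $\sqrt T\log T$ and polylogarithmic oracle complexity, we identify the Pareto frontier of the regret and the $d$ violations up to $o(\sqrt T)$. It depends only on the Lagrange multipliers and one covariance matrix. The matching lower bound is locally minimax and applies to every model closed under small exponential tilts.

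With one constraint, polylogarithmic regret costs violation $2\sigma\sqrt{T\log T}+o(\sqrt T)$, where $\sigma$ is an explicit standard deviation of the cost. No gap, number of contexts or complexity of the function class enters the leading term.

## 1 Introduction

A constrained contextual bandit algorithm is judged by the reward it loses and by the amount it overspends. If a constraint binds, the two compete. The boundary of the feasible set is known only up to statistical error, so the learner must decide on which side of it to err, and by how much.

The OPALP algorithm of Anonymous (2026) errs on the side of reward. On finite non-degenerate instances it has regret $O(\beta/\Delta^\star)$ and violation $O(\sqrt{\beta T})$. Here $\beta$ bounds the sum of squared confidence widths, and $\Delta^\star$ is a gap between bases of the offline linear program. The proof bounds the positive part of the loss in every round, so these guarantees do not rely on cancellation.

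That work gives no lower bound. It explains why its approach cannot be expected to refine the violation bound, and it describes obstacles to erring on the side of safety. This paper finds the optimal violation, the optimal regret at the safe end, and the curve between them.

## 2 Related Work and Contributions

**General constraints.** Slivkins et al. (2024), Guo & Liu (2024) and Guo et al. (2025) bound signed regret and violation by primal–dual methods, at rates of order $\sqrt T$ at best. Sarkar & Sinha (2026) treat adversarial contexts. Cancellation-free metrics were studied for constrained MDPs by Efroni et al. (2020), and for contextual bandits with regression oracles by Pandit et al. (2026).

**Problem-dependent guarantees.** Burnetas et al. (2015) obtain asymptotically optimal regret under a cost constraint with known costs. For linear bandits with unknown constraints, Gangrade et al. (2024) obtain polylogarithmic regret with $\tilde O(\sqrt T)$ violation. They also exhibit instances on which one of the two must be $\Omega(\sqrt T)$. For minimum-revenue constraints, Baudry et al. (2024) and Ben Yahmed et al. (2026) design algorithms favoring either metric. These works and OPALP are the closest to ours. They determine orders of growth, up to logarithmic and problem-dependent factors.

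**Tools.** Our algorithm uses a smoothed OPALP as a pilot. It then runs stochastic approximation (Robbins & Monro, 1951; Lai & Robbins, 1979) on doubly robust observations (Dudík et al., 2011). The lower bound is locally minimax in the sense of Hájek (1972). It uses the usual least favorable tilts of semiparametric statistics and the cut criterion of Karlin & Novikoff (1963).

**Contributions.** We answer the following question.

*Given budgets for all but one of the regret and the violations, how small can the remaining one be?*

Definition 4.1 gives the answer in closed form. Theorem 5.1 attains it without knowledge of the instance, on arbitrary context spaces. Theorem 5.2 shows that no algorithm improves on it throughout a neighborhood of radius $\tilde O(T^{-1/2})$. To our knowledge, this is the first exact frontier for these metrics. The upper bound allows $\beta$ to be a small power of $T$, and then improves polynomially on $\sqrt{\beta T}$.

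| Reference | Instances | Regret | Violation |
|---|---|---|---|
| Gangrade et al. (2024) | linear, no contexts | polylog $T$ | $\tilde O(\sqrt T)$ |
| Anonymous (2026) | finite, non-degenerate | $O(\beta/\Delta^\star)$ | $O(\sqrt{\beta T})$ |
| This paper | regular | $O(\beta)$ | $2\sigma\sqrt{T\log T}$ |
| This paper, any fixed $z\in\mathbb R$ | regular | $2\lambda\sigma G(z)\sqrt T$ | $2\sigma G(-z)\sqrt T$ |
| This paper | regular | $2\lambda\sigma\sqrt{T\log T}$ | $O(\beta)$ |

Table 1: Cancellation-free bounds for one constraint with multiplier $\lambda$, where $G(z)=\mathbb E(Z-z)_+$ for a standard normal $Z$. Our square-root entries omit $o(\sqrt T)$. They are optimal under the conditions of Section 6.

## 3 Setting

**Formulation.** There are $K$ actions, $d$ constraints and a measurable context space. In round $t\le T$, the learner selects a randomized policy $\pi_t$ from the history. A context $c_t\sim P$ arrives and $a_t\sim\pi_t(\cdot|c_t)$ is played. The learner observes $c_t$, $a_t$ and an outcome $(r_t,\psi_t)\in[0,1]\times[-1,1]^d$ drawn from $\nu(\cdot|c_t,a_t)$. The conditional means are $r(c,a)$ and $\psi(c,a)$, and the instance is $\theta=(P,\nu)$.

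We treat both known $P$ (written $\chi=0$) and unknown $P$ (written $\chi=1$). For a function $f(c,a)$, put
$$f(\pi)=\mathbb E_{c\sim P}\sum_a\pi(a|c)f(c,a),\qquad \|\pi-\pi'\|=\mathbb E_{c\sim P}\sum_a|\pi(a|c)-\pi'(a|c)|.$$

**Learning problem.** The benchmark is $v^\star=\max\{r(\pi):\psi(\pi)\le0\}$. Let $\ell_0(\pi)=v^\star-r(\pi)$, and let $\ell_j(\pi)=\psi_j(\pi)$ for each constraint $j$.

**Definition 3.1.** For $0\le i\le d$, let $\mathcal W_i=\mathbb E\sum_{t\le T}\ell_i(\pi_t)_+$. We call $\mathcal W_0$ the *regret* and $\mathcal W_j$ the *violation* of constraint $j$.

**Offline problem.** Let $\pi^\star$ be optimal, let $S$ be its set of binding constraints, and put $S_0=S\cup\{0\}$. Let $Q(c,a)$ be the covariance of the realized costs in $S$ given $(c,a)$. Let $\varphi(c)=\sum_a\pi^\star(a|c)\psi_S(c,a)$, and define
$$\Sigma=Q(\pi^\star)+\chi\,\mathrm{Cov}_{c\sim P}\,\varphi(c).\tag{1}$$

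**Assumption 3.1 (Regularity).** The set $S$ is nonempty, and the following hold for some $C_0\ge1$, $\gamma\in(0,1]$ and $\lambda\in[1/C_0,C_0]^S$.

- (a) The Lagrangian gap $g(\pi):=\ell_0(\pi)+\lambda\cdot\psi_S(\pi)$ is nonnegative for every $\pi$. Also, $\psi_j(\pi^\star)\le-1/C_0$ for $j\notin S$.
- (b) For each $x\in\mathbb R^S$ with $|x|\le1/C_0$, some policy $\pi^x$ has $\psi_S(\pi^x)=x$ and $g(\pi^x)\le C_0|x|^{1+\gamma}$.
- (c) Every policy satisfies $\|\pi-\pi^\star\|\le C_0(\max_{i\in S_0}\ell_i(\pi))^\gamma$.
- (d) $\Sigma\succeq I/C_0$.

Thus cost can be traded for reward at prices $\lambda$, and nearly optimal policies are close to $\pi^\star$.

**Regression oracle.** The next assumption is that of Anonymous (2026), with a general $\beta$ and an added covering condition for unknown $P$.

**Assumption 3.2.** From the history before round $t$, the learner computes functions $\hat r_t$, $\check\psi_t$ and $\varepsilon_t$, with values in $[0,1]$, $[-1,1]^d$ and $[0,2]$. Under any algorithm, with probability at least $1-T^{-2}$,
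$$0\le\hat r_t-r\le\varepsilon_t,\qquad 0\le\psi_j-\check\psi_{t,j}\le\varepsilon_t\quad\text{for all }t,j,c,a,\qquad\sum_{t\le T}\varepsilon_t(c_t,a_t)^2\le\beta .$$
The number $\beta$ is known and satisfies $\log T\le\beta\le T^{\gamma/8}$. If $P$ is unknown, these functions lie in a fixed class with a sup-norm $T^{-4}$-net of size at most $e^\beta$.

Appendix A gives examples for both assumptions. Throughout, $L=\log T$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $(C_0,\gamma,d,K)$, and $T$ exceeds a threshold depending only on these.

## 4 Frontier Characterization

Put $\lambda_0=1$ and $\eta_0=-\lambda$. For $j\in S$, let $\eta_j$ be the $j$th unit vector of $\mathbb R^S$. Then
$$\ell_i(\pi)=\eta_i\cdot\psi_S(\pi)+\mathbb 1\{i=0\}\,g(\pi)\quad(i\in S_0),\qquad\sum_{i\in S_0}\lambda_i\eta_i=0.\tag{2}$$
Let $\sigma_i^2=\eta_i^\top\Sigma\eta_i$.

The normal loss function $G(z)=\mathbb E(Z-z)_+$ is a decreasing, 1-Lipschitz bijection from $\mathbb R$ to $(0,\infty)$. Since $\mathbb E[Z-z\mid Z>z]\le1+|z|$,
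$$(\log G)'(z)\le-\frac1{1+|z|}.\tag{3}$$

**Definition 4.1 (Frontier).** Fix an objective $k\in S_0$ and budgets $b_i\in[1,L\sqrt T]$ for $i\ne k$. Define $(z_i)_{i\in S_0}$ by
$$2\sigma_i\sqrt T\,G(z_i)=b_i\quad(i\in S_0\setminus\{k\}),\qquad\sum_{i\in S_0}\lambda_i\sigma_iz_i=0.$$
The *frontier value* is $F_k(\theta,b)=2\sigma_k\sqrt T\,G(z_k)$.

In this range every $|z_i|$ is $O(L)$.

The formula has a simple reading. After $t$ rounds, loss $i$ can be located only up to a Gaussian error of size $\sigma_i/\sqrt t$. Aiming $z_i$ standard errors below zero costs $\sigma_iG(z_i)/\sqrt t$ in that round. Because $g\ge0$, the price-weighted margins cannot have a positive sum.

**Example 1.** Let $c$ be uniform on $[0,1]$. Accepting earns $c$ and costs $1/2$, while rejecting earns $0$ and costs $-1/2$. Costs carry independent centered noise in $[-1/2,1/2]$ of variance $s^2>0$. The optimal policy accepts when $c>1/2$, and there is no positive gap. The instance is regular with $\lambda=\gamma=1/2$. We have $\sigma_1^2=s^2$ if $P$ is known, and $\sigma_1^2=s^2+1/4$ otherwise.

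## 5 Algorithm and Theoretical Results

Let $f[\pi]$ denote $f(\pi)$ when $P$ is known. Otherwise it denotes the same integral under the empirical distribution of past contexts (any distribution in round 1). Let $\mathrm{Ent}[\pi]\in[0,\log K]$ be the action entropy, integrated in the same way. Set
$$w_t=8\sqrt{\frac{(d+2)\beta}t},\qquad n=\Big\lceil\frac T{\beta L^{11}}\Big\rceil,\qquad\rho=\frac{\beta L^9}{\sqrt T},\qquad t_0=\Big\lceil\frac{L^4}{\rho^2}\Big\rceil .$$

For $x\in\mathbb R^d$, let $\mathrm{Plan}_t(x)$ maximize
$$\hat r_t[\pi]+\tfrac1T\mathrm{Ent}[\pi]-T\sum_j\big(\check\psi_{t,j}[\pi]-x_j-w_t\big)_+ .\tag{4}$$
We take the solution $\pi(a|c)\propto\exp\{T(\hat r_t-y\cdot\check\psi_t)(c,a)\}$, where $y\in[0,T]^d$ minimizes the convex dual. This policy is defined at every context. Moreover, $y_j=0$ whenever the $j$th bracket in (4) is negative.

---

**Algorithm STEER.** Inputs: $T$, $\beta$, the objective $k$ and the budgets $b$.

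**Stage 1: find a policy that protects every objective except $k$.** Play the uniform policy $\pi_{\rm unif}$. In each round, set
$$\bar v_t=\hat r_t[\mathrm{Plan}_t(0)]+2w_t,\qquad U_0=\bar v_t-\hat r_t+\varepsilon_t,\qquad U_j=\check\psi_{t,j}+\varepsilon_t .$$
Let $\mu_t$ be the softmax minimizer of $\max_{i\ne k}U_i[\pi]-\mathrm{Ent}[\pi]/T$, and put $m_t=-\max_{i\ne k}U_i[\mu_t]-2w_t$. Stop when $m_t\ge\bar\varepsilon_t:=K\varepsilon_t[\pi_{\rm unif}]+w_t$, and keep $(\mu,m)=(\mu_t,m_t)$.

**Stage 2: build a menu.** For each of the $2d$ shifts $x=\pm\rho\,\mathbf e_j$, run a block of $n$ rounds. In each round, set
$$q_t=\mathrm{Plan}_t(x),\qquad\xi_t=\varepsilon_t[q_t]+4w_t,\qquad\zeta_t=\min\{1,\xi_t+\rho L\},$$
and play $(mq_t+\zeta_t\mu)/(m+\zeta_t)$.

Let $\pi^{j,\pm}$, $r^{j,\pm}$ and $\psi^{j,\pm}$ be the block averages of $q_t$, $\hat r_t[q_t]$ and $\check\psi_t[q_t]$. From now on, use $\{j:\psi_j^{j,+}>0\}$ as $S$, and put $\hat\lambda_j=(r^{j,+}-r^{j,-})/(2\rho)$. Let $\bar\psi$ be the pointwise maximum of the $\check\psi_t$ from this stage.

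**Stage 3: steer by feedback.** For $x\in[-\rho/d,\rho/d]^S$, extended by zero outside $S$, define
$$\pi\langle x\rangle=\sum_{j=1}^d\sum_\pm\Big(\frac1{2d}\pm\frac{x_j}{2\rho}\Big)\pi^{j,\pm}.$$
Restart the clock at $\tau=1$ and play $\pi_\tau=\pi\langle x_\tau\rangle$. Record the coordinates in $S$ of
$$Y_\tau=\psi_\tau-\bar\psi(c_\tau,a_\tau)+\begin{cases}\bar\psi(\pi_\tau)&\text{if }\chi=0,\\ \sum_a\pi_\tau(a|c_\tau)\bar\psi(c_\tau,a)&\text{if }\chi=1.\end{cases}$$

Define $\hat\eta_i$ as $\eta_i$, with $\hat\lambda$ in place of $\lambda$. For $\tau\le t_0$, let $x_\tau$ solve $\hat\eta_i\cdot x_\tau=-1/\sqrt{t_0}$ for $i\in S_0\setminus\{k\}$. Then compute $\hat\Sigma=t_0^{-1}\sum_{\tau\le t_0}Y_\tau Y_\tau^\top$ and the plug-in values $\hat\sigma_i,\hat z_i$. Let $X$ solve
$$\hat\eta_i\cdot X=-\hat\sigma_i(\hat z_i+1/L),\qquad i\in S_0\setminus\{k\}.$$
For $\tau\ge t_0$, set
$$x_{\tau+1}=\frac X{\sqrt\tau}-\frac1\tau\sum_{s\le\tau}(Y_s-x_s),\tag{5}$$
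clipped to $[-\rho/d,\rho/d]^S$. If any quantity is undefined, play $\pi\langle0\rangle$.

---

The first two stages occupy a vanishing fraction of the horizon. The costs of the menu policies are known only to an accuracy worse than $T^{-1/2}$, but their Lagrangian gaps are $o(T^{-1/2})$. What remains unknown is essentially one offset vector, which (5) estimates directly. This is why $\beta$ disappears from the leading term.

**Theorem 5.1 (Upper bound).** Under Assumptions 3.1 and 3.2, for any $k$ and $b$ as in Definition 4.1, STEER satisfies
$$\mathcal W_i\le b_i+O(\beta)\quad(i\ne k),\qquad\mathcal W_k\le F_k(\theta,b)+O(\sqrt T/\log T).$$

The proof is in Appendix B.

A lower bound must involve more than one instance, since always playing $\pi^\star$ loses nothing on $\theta$. For $u\in\mathbb R^S$, define the *tilt* $\theta_u$ as follows. Reweight each outcome law $\nu(\cdot|c,a)$ by $\exp(u\cdot\psi_{t,S})$ and normalize, where $\psi_{t,S}$ is the realized cost vector. If $\chi=1$, also reweight $P$ by $\exp(u\cdot\varphi(c))$ and normalize.

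**Theorem 5.2 (Lower bound).** Let $\theta$ satisfy Assumption 3.1, take $k$ and $b$ as in Definition 4.1, and put $h=L^3/\sqrt T$. Every $\theta_u$ with $|u|\le h$ is feasible. Suppose that an algorithm, which may know $\theta$, has $\mathcal W_i(\theta_u)\le b_i$ for all $|u|\le h$ and all $i\in S_0\setminus\{k\}$. Then
$$\sup_{|u|\le h}\mathcal W_k(\theta_u)\ge F_k(\theta,b)-O(\sqrt T/\log T).$$

The proof is in Appendix C. A bound on mean squared error would not suffice, because a polylogarithmic budget concerns deviations of order $\sqrt{\log T}$ standard errors. We compare the posterior with a Gaussian in convex order, which covers all budgets at once.

## 6 The Price of Polylogarithmic Regret and of Polylogarithmic Violation

Consider a family of instances that satisfies both assumptions with common constants and polylogarithmic $\beta$. Suppose it contains $\theta_u$ for $|u|\le h$. Moving among these tilts, or adding $O(\beta)$ to the budgets, changes $F_k$ by $o(\sqrt T)$ (Appendix A). The two theorems therefore match. Below, "optimal" refers to the worst case over these tilts, with budgets met up to $O(\beta)$.

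**Corollary 6.1.** In such a family, the following hold up to $o(\sqrt T)$.

1. Let $d=1$, $\sigma=\sigma_1$ and $\alpha\in[0,1/2)$. Under regret budget $T^\alpha$, the optimal violation is
$$2\sigma\sqrt{(1-2\alpha)\,T\log T}.$$
2. For any $d$, under violation budgets $T^{\alpha_j}$ with $\alpha_j\in[0,1/2)$, the optimal regret is
$$2\sqrt{T\log T}\,\sum_{j\in S}\lambda_j\sigma_j\sqrt{1-2\alpha_j}.$$
3. Let $d=1$ and fix $z\in\mathbb R$. Under regret budget $2\lambda\sigma G(z)\sqrt T$, the optimal violation is $2\sigma G(-z)\sqrt T$.

*Proof.* As $z\to\infty$, $-\log G(z)=z^2/2+2\log z+O(1)$. A budget $T^\alpha$ thus gives $z_i=\sqrt{(1-2\alpha)L}+o(1)$. Now use $G(-z)=z+G(z)$. For $d=1$ we have $\sigma_0=\lambda\sigma$, so $z_1=-z_0$. ∎

Part 1 also holds for the *signed* violation $\mathbb E\sum_t\psi_t$. Indeed, $g\ge0$ gives $(-\ell_1)_+\le(\ell_0)_+/\lambda$, so the two violations differ by at most $\mathcal W_0/\lambda$.

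By (1), not knowing the context distribution adds exactly $\mathrm{Cov}\,\varphi(c)$ to $\Sigma$. Anonymous (2026) observed in simulations that estimating $P$ preserves the rate of violation but increases its constant. The lower bound shows that the optimal constant also increases, unless $\varphi$ is constant.

## Conclusion

On regular instances, the prices $\lambda$ and the covariance $\Sigma$ determine the trade-off between cancellation-free regret and violation.

The result has three limits. It is asymptotic, and the logarithmic factors in the tuning were chosen for ease of proof. Regularity implies Slater's condition, as does finite non-degeneracy, so degenerate instances are not covered. Finally, the lower bound does not apply when both metrics may cancel across rounds.

## A Scope of the Assumptions

**Finite instances.** Suppose the context set is finite, the optimum is a unique non-degenerate vertex, and $S\ne\emptyset$. All active constraints then have positive multipliers, which gives (a). Keeping the basis while moving the right-hand side gives (b), with $g(\pi^x)=0$.

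Both $g(\pi)$ and $|\psi_S(\pi)|$ are at most a constant times $\max_{i\in S_0}\ell_i(\pi)$. The first controls the mass that $\pi$ puts on pairs unused by $\pi^\star$. Inverting the basis matrix then gives (c) with $\gamma=1$. Nonsingular cost noise gives (d). The basis persists under small perturbations, so the constants are locally uniform.

**Continuous contexts.** Assume (a). Suppose that the gap between the two best actions for $r-\lambda\cdot\psi_S$ is at most $s$ with probability $O(s^\alpha)$, for some $\alpha>0$. Then $\|\pi-\pi^\star\|\lesssim s^\alpha+g(\pi)/s$ for all $s>0$. This gives (c) with exponent $\alpha/(1+\alpha)$.

Suppose also that $D(y)=\mathbb E\max_a(r-y\cdot\psi_S)(c,a)$ satisfies $D(y)-D(\lambda)\gtrsim|y-\lambda|^p$ near $\lambda$, for some $p\ge2$. For small $x$, duality gives
$$\max\{r(\pi):\psi_S(\pi)=x\}=\inf_y\{D(y)+y\cdot x\}\ge v^\star+\lambda\cdot x-O(|x|^{p/(p-1)}),$$
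which is (b).

**Oracles and tilts.** Assumption 3.2 holds with polylogarithmic $\beta$ for tabular models, and for bounded linear models of fixed dimension (Abbasi-Yadkori et al., 2011). Tabular models are closed under tilting. So are linear models with an intercept and a common unknown noise law, since a tilt shifts all means by the same vector. For Bernoulli costs with a logistic link, a tilt shifts the intercept.

**Continuity of the frontier.** Suppose that $\theta$ and $\theta_u$, with $|u|\le h$, are regular with common constants. By (a) and inequality (10) below, their optimal values differ by $O(h)$. By (c), their optimal policies are within $O(h^\gamma)$. They therefore have the same binding set, and their matrices $\Sigma$ differ by $O(h^\gamma)$.

Apply (a) for $\theta_u$ to the policies $\pi^x$ of $\theta$, with $|x|=\sqrt h$. This gives $|\lambda_u-\lambda|\lesssim h^{\gamma/2}$. By (3), $F_k$ changes by $o(\sqrt T)$.

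Now add $O(\beta)$ to $b_i$, with $\beta$ polylogarithmic. If $b_i\ge\beta L^2$, then (3) shows that $z_i$ moves by $O(1/L)$. Otherwise $b_i$ is polylogarithmic, and $z_i=\sqrt L+o(1)$ both before and after the change.

## B Proof of Theorem 5.1

### B.1 Preliminaries

By (b) and (c),
$$\|\pi^x-\pi^\star\|\lesssim|x|^\gamma.\tag{6}$$
In particular, $\psi_j(\pi^x)\le-1/(2C_0)$ for $j\notin S$ and small $x$. For $x\in\mathbb R^d$, we write $\pi^x$ for $\pi^{x_S}$.

Choose $x$ with $\eta_i\cdot x=-s$ for all $i\in S_0\setminus\{k\}$, where $s>0$ is a small constant. By (2) and (b), the policy $\mu^\star=\pi^x$ has $\ell_i(\mu^\star)\le-c_1$ for all $i\ne k$, with a constant $c_1>0$.

**Lemma B.1.** With probability $1-O(T^{-2})$, the following hold throughout Stages 1 and 2.

1. The bounds of Assumption 3.2 hold, and $\sum_t\varepsilon_t^2(\pi_t)\lesssim\beta$.
2. We have $|f[\pi]-f(\pi)|\le w_t$ for $f\in\{\hat r_t,\check\psi_{t,1},\dots,\check\psi_{t,d},\varepsilon_t\}$. Here $\pi$ is any softmax of a linear combination of these functions with coefficients in $[-T^2,T^2]$.
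3. The same bound holds for $f\in\{r,\psi_1,\dots,\psi_d\}$ and the fixed policies $\pi^\star$, $\mu^\star$ and $\pi^{\pm\rho\mathbf e_j}$.

*Proof.* Let $V_t=\varepsilon_t(c_t,a_t)^2/4\in[0,1]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_t(\tfrac12\mathbb E[V_t\mid\text{past}]-V_t)$ is a supermartingale. Markov's inequality and $\beta\ge L$ give part 1.

Parts 2 and 3 are trivial for known $P$. Otherwise, replace the $d+2$ functions by net points, and replace the coefficients by points of a grid of mesh $T^{-2}$. The integrands change by $O(T^{-2})$, and at most $e^{6(d+2)\beta}$ choices remain. Hoeffding's inequality and a union bound over these choices, the fixed policies and $t$ finish the proof. ∎

Sections B.2 and B.3 take place on this event.

### B.2 Optimistic policies have second-order Lagrangian gap

**Lemma B.2.** Let $x\in\{0,\pm\rho\mathbf e_j\}$ and $q=\mathrm{Plan}_t(x)$. Put
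$$\xi=\varepsilon_t[q]+4w_t,\qquad\kappa_t=\sqrt{\varepsilon_t^2(q)}+w_t,\qquad\delta=\rho+\kappa_t.$$
Then $\xi\le5\kappa_t$, and
$$\psi_j(q)\le x_j+\xi\ \text{ for all }j,\qquad\ell_0(q)\le-\lambda\cdot x_S+C_0\rho^{1+\gamma}+\xi,\tag{7}$$
$$|\psi_S(q)-x_S|\lesssim\kappa_t+\rho^{1+\gamma},\qquad\|q-\pi^\star\|\lesssim\delta^\gamma,\qquad g(q)\lesssim\delta^{1+\gamma/2}.\tag{8}$$

*Proof.* **Step 1 (first order).** The bound on $\xi$ follows from Lemma B.1 and Jensen's inequality.

By Lemma B.1, $\pi^x$ pays no penalty in (4) and has $\hat r_t[\pi^x]\ge r(\pi^x)-w_t$. Comparing it with $q$ gives
$$\hat r_t[q]\ge r(\pi^x)-w_t-\tfrac{\log K}T,\qquad\check\psi_{t,j}[q]\le x_j+w_t+\tfrac2T .$$
Passing to the true means costs at most $\varepsilon_t[q]+2w_t$. This proves (7).

Since $g(q)\ge0$, (7) implies $\lambda\cdot(\psi_S(q)-x_S)\ge-C_0\rho^{1+\gamma}-\xi$. Every coordinate of $\psi_S(q)-x_S$ is at most $\xi$, so the first bound in (8) follows. The second follows from (c).

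**Step 2 (second order).** We may assume that $\delta$ is below a small constant, as $g$ is bounded. For $0\le s\le\delta$, let $\pi'=\pi^{x'}$ with $x'=\psi_S(q)-s\mathbf 1$. By (6) and Step 1, $\|q-\pi'\|\le C_1\delta^\gamma$, where $C_1$ does not depend on $s$. Choose $s=\sqrt{C_1}\,\delta^{1+\gamma/2}$, which is at most $\delta$.

For any function $0\le f\le\varepsilon_t$, Cauchy–Schwarz and $(q-\pi')_+\le q$ give
$$f(q)-f(\pi')\le\mathbb E_c\sum_a(q-\pi')_+\,\varepsilon_t\le\kappa_t\|q-\pi'\|^{1/2}\le s.$$
Taking $f=\psi_j-\check\psi_{t,j}$ shows that $\check\psi_{t,j}(\pi')\le\check\psi_{t,j}(q)$ for $j\in S$. For $j\notin S$, the bracket in (4) is negative because $q$ is close to $\pi^\star$, so $y_j=0$.

At every context, $q$ maximizes $\hat r_t-y\cdot\check\psi_t$ to within $(\log K)/T$. Hence $\hat r_t(q)\ge\hat r_t(\pi')-(\log K)/T$. Taking $f=\hat r_t-r$ now gives $r(q)\ge r(\pi')-s-(\log K)/T$. Since $\delta^2\ge1/T$,
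$$g(q)\le g(\pi')+\Big(1+\sum_{j\in S}\lambda_j\Big)s+\frac{\log K}T\lesssim\delta^{1+\gamma/2}.\qquad∎$$

### B.3 The first two stages

**Stage 1.** Every policy has $\varepsilon_t[\pi]\le K\varepsilon_t[\pi_{\rm unif}]$. Step 1 above with $x=0$, together with $g\ge0$, therefore gives $v^\star\le\bar v_t\le v^\star+O(\bar\varepsilon_t)$. It follows that
$$\ell_i(\mu_t)\le U_i(\mu_t)\le-m_t\qquad(i\ne k).$$

Comparison with $\mu^\star$ gives $m_t\ge c_1-C_2\bar\varepsilon_t$ for a constant $C_2$. At stopping we also have $m\ge\bar\varepsilon_t$, so $m\ge c_1/(1+C_2)$.

Before stopping, $\bar\varepsilon_t\ge c_1/(1+C_2)$. Once $t$ exceeds a large multiple of $\beta$, this forces $\varepsilon_t^2(\pi_{\rm unif})\gtrsim1$. By Lemma B.1, Stage 1 lasts $O(\beta)$ rounds. It adds $O(\beta)$ to each loss.

**Stage 2.** By (7), $\ell_i(q_t)\le\zeta_t$ for all $i$. The mixture played therefore has $\ell_i\le0$ for $i\ne k$, and $\ell_k\lesssim\zeta_t$.

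The mixture gives $q_t$ weight at least $m/(1+m)$, and $\sum_tw_t^2\lesssim\beta L$. By Lemma B.1, $\sum_t\kappa_t^2\lesssim\beta L$. The root mean square of $\kappa_t$ in each block is thus $O(\sqrt{\beta L/n})=O(\rho/L^3)$. So this stage adds $O(n\rho L)=O(\sqrt T/L)$ to loss $k$.

Average (8) over a block, using Jensen's inequality and $1+\gamma/2\le2$. Each menu policy has
$$\psi_S(\pi^{j,\pm})=\pm\rho(\mathbf e_j)_S+O(\rho/L^3),\qquad\|\pi^{j,\pm}-\pi^\star\|\lesssim\rho^\gamma,\qquad g(\pi^{j,\pm})\lesssim\rho^{1+\gamma/2}.$$
Because $\beta\le T^{\gamma/8}$, we have $\rho^{1+\gamma/2}\le L^{14}T^{-1/2-\gamma/16}$.

The recorded averages are within $O(\rho/L^3)$ of the true rewards and costs of the menu policies. Hence $S$ is identified correctly. The identity $r=v^\star+\lambda\cdot\psi_S-g$ also gives $\hat\lambda=\lambda+O(L^{-3})$.

By linearity, there are a vector $\psi^\circ=O(\rho/L^3)$ and a matrix $H=O(L^{-3})$ such that, for every admissible $x$,
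$$\psi_S(\pi\langle x\rangle)=\psi^\circ+(I+H)x,\qquad g(\pi\langle x\rangle)\le\frac1{L^3\sqrt T},\qquad\|\pi\langle x\rangle-\pi^\star\|\lesssim\rho^\gamma.\tag{9}$$

Finally, $0\le\psi_j-\bar\psi_j\le\varepsilon_t$ for every round $t$ of this stage. Hence $(\psi_j-\bar\psi_j)^2(\pi\langle x\rangle)\lesssim\rho^2$.

### B.4 A Gaussian upper comparison

We use the martingale Skorokhod embedding (Hall & Heyde, 1980, Theorem A.1). A square-integrable martingale started at zero has the law of a Brownian motion $B$ sampled at increasing stopping times. Each time increment has conditional mean equal to the conditional variance of the martingale increment. Its $p$th conditional moment is at most $C_p$ times the conditional $2p$th moment of that increment.

**Lemma B.3.** Let $M_\tau$ be a real martingale started at zero, with $O(1)$ increments and conditional variances at most $\sigma^2(1+L^{-3})$, where $\sigma\asymp1$. Put $\tilde\sigma^2=\sigma^2(1+2L^{-3})$. For $\sqrt T\le\tau\le T$ and $|v|\le T$,
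$$\mathbb E(M_\tau-v)_+\le\tilde\sigma\sqrt\tau\,G\Big(\frac v{\tilde\sigma\sqrt\tau}\Big)+O(T^{-3}).$$

*Proof.* Write $M_\tau=B(R)$. By Burkholder's inequality, the sum of the centered time increments has 20th moment $O(\tau^{10})$. Hence
$$\mathbb P(R>\tilde\sigma^2\tau)\lesssim L^{60}\tau^{-10}\le T^{-4}.$$
This event contributes $O(T^{-3})$, since $|M_\tau-v|=O(T)$. Outside it, $M_\tau=B(R\wedge\tilde\sigma^2\tau)$. Optional stopping for the submartingale $(B-v)_+$ bounds this contribution by $\mathbb E(B(\tilde\sigma^2\tau)-v)_+$. ∎

### B.5 The feedback stage

Condition on a history of Stages 1 and 2 for which Lemma B.1 holds. Other histories contribute $O(1/T)$ to each loss. By (9), no constraint outside $S$ is violated in Stage 3.

**Step 1 (the noise).** Put $p_\tau=\psi_S(\pi_\tau)$. For either value of $\chi$, $Y_\tau$ is bounded and has conditional mean $p_\tau$.

Replacing $\bar\psi$ by $\psi$ changes $Y_\tau$ by $O(\rho)$ in conditional $L^2$. Replacing $\pi_\tau$ by $\pi^\star$ then changes its second moment by $O(\rho^\gamma)$. After both replacements the second moment is $\Sigma$, because $\psi_S(\pi^\star)=0$. Thus, whatever $x_\tau$ is,
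$$\mathbb E[Y_\tau Y_\tau^\top\mid\text{past}]=\Sigma+O(\rho^\gamma).$$
Let $M_\tau=\sum_{s\le\tau}(Y_s-p_s)$. Lemma B.3 applies to $-\eta_i\cdot M_\tau$ with $\sigma=\sigma_i$.

By Azuma's inequality, with probability $1-O(T^{-2})$ we have $\hat\Sigma=\Sigma+O(L^{-3})$ and $|M_\tau|\le L\sqrt\tau$ for all $\tau$. Steps 2 and 3 take place on this event.

**Step 2 (the targets).** By (3), $\hat z_i=z_i+O(L^{-2})$ for $i\in S_0\setminus\{k\}$. Hence $|X|=O(L)$, and for these $i$,
$$\eta_i\cdot X=-\sigma_i(z_i+1/L)+O(L^{-2}).$$
By (2) and Definition 4.1, $\eta_k\cdot X=-\sigma_kz_k+O(1/L)$.

For $\tau\le t_0$, note that $1/\sqrt{t_0}\asymp\rho/L^2$. Then (2) and (9) give $\ell_i(\pi_\tau)<0$ for $i\ne k$, and $|p_\tau|\lesssim1/\sqrt{t_0}$. These rounds add $O(\sqrt{t_0})=O(\sqrt T/L)$ to loss $k$.

**Step 3 (tracking).** Let $\bar p_\tau$ be the average of $p_1,\dots,p_\tau$. Substituting (9) into the unclipped update (5) gives
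$$p_{\tau+1}=\frac X{\sqrt\tau}-\frac{M_\tau}\tau+H(I+H)^{-1}(p_{\tau+1}-\bar p_\tau).$$

We claim that $|p_s|\le CL/\sqrt s$ for all $s$, with a large constant $C$. This holds for $s\le t_0$. If it holds up to $\tau$, then $|\bar p_\tau|\le2CL/\sqrt\tau$. The display and $H=O(L^{-3})$ then give the claim for the unclipped update at $\tau+1$. That update has
$$|x_{\tau+1}|\lesssim L/\sqrt{t_0}+\rho/L^3\lesssim\rho/L,$$
so no clipping occurs. This completes the induction. Consequently,
$$p_{\tau+1}=\frac{X+O(L^{-2})}{\sqrt\tau}-\frac{M_\tau}\tau .$$

**Step 4 (summing).** By (2), (9) and Steps 2 and 3, on the event of Step 1,
$$\ell_i(\pi_{\tau+1})\le\frac{-\eta_i\cdot M_\tau-\sigma_iz_i'\sqrt\tau}\tau\qquad(i\in S_0,\ \tau\ge t_0).$$
Here the $z_i'$ are deterministic, with $z_i'=z_i+3/(4L)$ for $i\ne k$ and $z_k'=z_k-O(1/L)$.

Apply Lemma B.3 and use $\sum_{\tau\le T}\tau^{-1/2}\le2\sqrt T$. These rounds add at most
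$$2\tilde\sigma_i\sqrt T\,G(\sigma_iz_i'/\tilde\sigma_i)+O(1)$$
to $\mathcal W_i$.

For $i\ne k$, the argument of $G$ is at least $z_i+1/(2L)$. By (3), this lowers $G(z_i)$ by a factor $e^{-\Omega(L^{-2})}$, which outweighs $\tilde\sigma_i/\sigma_i\le1+L^{-3}$. The contribution is therefore at most $b_i+O(1)$.

For $i=k$, the Lipschitz property of $G$ bounds the contribution by $F_k+O(\sqrt T/L)$. Adding the earlier rounds proves Theorem 5.1. ∎

## C Proof of Theorem 5.2

### C.1 A Gaussian lower comparison

The following lemma is a localized form of the Karlin–Novikoff cut criterion.

**Lemma C.1.** Let $Y$ have density $p$ and mean $m$. Suppose that $p>0$ and $(\log p)''\ge-J$ on a closed, possibly empty, interval $I\subseteq[-1,1]$, where $J>0$. Let $\tilde Y\sim N(m,1/J)$. For every $v\in\mathbb R$,
$$\mathbb E(Y+v)_+\ge\mathbb E(\tilde Y+v)_+-\mathbb E\big[(1+|\tilde Y|)\mathbb 1\{\tilde Y\notin I\}\big].$$

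*Proof.* Let $\tilde p$ be the Gaussian density and $f(y)=(y+v)_+$. Since $\log(p/\tilde p)$ is convex on $I$, the set $I'=\{y\in I:p\le\tilde p\}$ is an interval.

Let $A$ be the affine function that agrees with $f$ at the endpoints of $I'$. If $I'$ is a point, take a supporting line there. If $I'$ is empty, take a supporting line at $0$. Then $f-A\le0$ on $I'$, and $0\le f-A\le1+|y|$ elsewhere.

The two densities have the same mass and mean, so $\int f\,(p-\tilde p)=\int(f-A)(p-\tilde p)$. The last integrand is nonnegative on $I$, and it is at least $-(1+|y|)\tilde p$ outside $I$. ∎

### C.2 Losses under a tilt

Outcomes are bounded. Hence, for $f\in\{r,\psi_1,\dots,\psi_d\}$ and $|u|\le1$, the tilted means satisfy
$$f^u(\pi)=f(\pi)+D_f(\pi)\cdot u+O(|u|^2),$$
where
$$D_f(c,a)=\mathrm{Cov}(f_t,\psi_{t,S}\mid c,a)+\chi f(c,a)\varphi(c)$$
and $f_t$ is the realized value of $f$. Here we used $\mathbb E\varphi(c)=0$. Each $D_f$ is bounded, and the vectors $D_{\psi_j}(\pi^\star)$ for $j\in S$ are the rows of $\Sigma$.

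Let $|u|\le h$ and $x=-\Sigma u-Ch^{1+\gamma}\mathbf 1$. By (6), $\psi_S^u(\pi^x)=x+\Sigma u+O(h^{1+\gamma})$, which is nonpositive for a large constant $C$. The other constraints remain slack. So $\theta_u$ is feasible, and
$$v_u^\star\ge r^u(\pi^x)\ge v^\star-\lambda^\top\Sigma u+D_r(\pi^\star)\cdot u-O(h^{1+\gamma}).\tag{10}$$

Therefore, for every policy $\pi$ and every $i\in S_0$,
$$\ell_i^u(\pi)\ge\ell_i(\pi)+\eta_i^\top\Sigma u-e(\pi),\qquad e(\pi):=C'h\,(h^\gamma+\|\pi-\pi^\star\|).\tag{11}$$

### C.3 The Bayesian argument

Put $b_k=\sup_{|u|\le h}\mathcal W_k(\theta_u)$. We may assume $b_k\le L^2\sqrt T$, since $F_k=O(L\sqrt T)$.

Draw $u\sim N(0,\varsigma^2I)$ with $\varsigma=L^2/\sqrt T$, and run the algorithm on $\theta_u$. Expectations below include $u$, and the history includes the algorithm's private randomness. Since $h=L\varsigma$, the probability that $|u|>h$ is smaller than any power of $1/T$.

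**Step 1 (linearized losses).** For $i\in S_0$, define
$$X_{i,t}=\ell_i(\pi_t)+\eta_i^\top\Sigma u-e(\pi_t),\qquad m_i=\sum_t\mathbb EX_{i,t}.$$
By (11),
$$\sum_t\mathbb E(X_{i,t})_+\le b_i+1/T.\tag{12}$$

It follows that $T^{-1}\sum_t\mathbb E\max_{i\in S_0}\ell_i(\pi_t)\lesssim h$. Condition (c) and Jensen's inequality give
$$\sum_t\mathbb E\|\pi_t-\pi^\star\|\lesssim Th^\gamma.\tag{13}$$
Using (2) and $g\ge0$, we obtain
$$\sum_{i\in S_0}\lambda_im_i\ge-O(Th^{1+\gamma})\ge-O(\sqrt T/L).\tag{14}$$

**Step 2 (posterior curvature).** Fix $i\in S_0$. Write $u=u_\perp+y\,\eta_i/\sigma_i^2$, where $y=\eta_i^\top\Sigma u$. Condition on $u_\perp$ and on the history before round $t$. Then $X_{i,t}$ equals $y$ plus a constant.

Each observation contributes an exponential-family factor to the likelihood of $u$, and the learner's choices contribute factors free of $u$. The Hessian of a log-partition function is the covariance under the tilt. Hence, on the interval $I=\{y:|u|\le T^{-1/4}\}$, the conditional density $p$ of $y$ satisfies $(\log p)''\ge-J_t$, where
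$$J_t=\sigma_i^{-4}\Big(\frac{|\eta_i|^2}{\varsigma^2}+CT^{3/4}+\sum_{s<t}\eta_i^\top\big[Q(c_s,a_s)+\chi\,\mathrm{Cov}\,\varphi\big]\eta_i\Big).$$

By (1) and (13), $\mathbb EJ_t\le\sigma_i^{-2}(t+O(T/L^4))$. Jensen's inequality then gives, for a constant $C''$,
$$\sum_t\mathbb EJ_t^{-1/2}\ge s_i:=2\sigma_i\sqrt T\,(1-C''L^{-2}).\tag{15}$$

**Step 3 (comparison).** Apply Lemma C.1 conditionally. The mean of $\tilde Y$ is a conditional expectation of the Gaussian variable $y$, and $J_t^{-1/2}\lesssim\varsigma$. So both $\tilde Y$ and $u_\perp$ have $q$th moments $O_q(\varsigma^q)$ for every $q$. The event $\tilde Y\notin I$ means that $|u_\perp+\tilde Y\eta_i/\sigma_i^2|>T^{-1/4}$. By Markov's inequality, the error term of the lemma has expectation $O(T^{-2})$.

The function $\Gamma(m,s)=\mathbb E(m+sZ)_+=sG(-m/s)$ is convex and positively homogeneous. It is also nondecreasing and 1-Lipschitz in each argument. Combining Lemma C.1 with Jensen's inequality, (12) and (15) gives
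$$b_i+O(1/T)\ge\sum_t\Gamma\big(\mathbb EX_{i,t},\,\mathbb EJ_t^{-1/2}\big)\ge\Gamma(m_i,s_i).\tag{16}$$

**Step 4 (conclusion).** For $i\in S_0\setminus\{k\}$, we have $b_i=2\sigma_i\sqrt T\,G(z_i)\ge1$. So (16) yields
$$G(-m_i/s_i)\le(1+O(L^{-2}))\,G(z_i).$$
By (3) and $|z_i|=O(L)$, this implies $-m_i/s_i\ge z_i-O(1/L)$. Hence
$$m_i\le-2\sigma_iz_i\sqrt T+O(\sqrt T/L).$$

Insert these bounds into (14) and use $\sum_{i\in S_0}\lambda_i\sigma_iz_i=0$. We obtain
$$m_k\ge-2\sigma_kz_k\sqrt T-O(\sqrt T/L).$$
Finally, (16) for $i=k$ gives
$$b_k\ge\Gamma\big(-2\sigma_kz_k\sqrt T,\;2\sigma_k\sqrt T\big)-O(\sqrt T/L)=F_k(\theta,b)-O(\sqrt T/L).\qquad∎$$
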